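# The Exact Measurement Threshold for the Rank One Relaxation of Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank one relaxation of phase retrieval replaces the unknown matrix $xx^*$ by an arbitrary product $xy^*$. We determine how many additional random measurements this costs. In $\mathbb C^d$ it costs none. In $\mathbb R^d$, where $2d-1$ Gaussian vectors suffice for phase retrieval, the threshold is exactly $3d-3$. With that many vectors the relaxation almost surely recovers every signal, and with one fewer the probability that it does so tends to zero. The main step is to prove that $3d-4$ random points of $\mathbb{RP}^{d-1}$ lie on a *real* quadric of rank three with high probability. We use a second moment argument and a sharp inequality for Gaussian integrals over a cone.

## 1. Introduction

Let $\mathbb H=\mathbb R$ or $\mathbb C$, and let $\mathcal F=\{f_n\}_{n=1}^N$ be a frame in $\mathbb H^d$. For a $d\times d$ matrix $X$ put
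$$\mathbf M_{\mathcal F}(X)=[f_1^*Xf_1,\dots,f_N^*Xf_N]^T\in\mathbb H^N .$$
The frame is *phase retrievable* if $\mathbf M_{\mathcal F}(zz^*)$ determines $zz^*$ for every signal $z$. Cai, Liu and Wang [2] proposed fitting the data $b=\mathbf M_{\mathcal F}(zz^*)$ by a rank one matrix that need not be Hermitian. They minimize
$$E_\lambda(x,y)=\|\mathbf M_{\mathcal F}(xy^*)-b\|^2+\lambda\|x-y\|^2$$
alternately in $x$ and $y$, and in their experiments $\lambda$ decreases along the iteration.

We call $\mathcal F$ *exact* if this relaxation has no false solutions, that is, if for all $x,y,z$,
$$\mathbf M_{\mathcal F}(xy^*)=\mathbf M_{\mathcal F}(zz^*)\quad\Longrightarrow\quad xy^*=zz^* .$$

**The Exactness Problem.** *How many more vectors does a random frame need to be exact than to be phase retrievable?*

Earlier work bearing on this question is of three kinds: (A) upper bounds by dimension counting, (B) examples below the dimension count, and (C) solvability of random real equations.

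Results of the first kind show that generic frames are phase retrievable for $N\ge 2d-1$ in the real case [1] and for $N\ge4d-4$ in the complex case [3]. The sufficient conditions given in [2] for the relaxation are $N\ge 4d-1$ and $N\ge 8d-3$, which suggests that it doubles the number of measurements. Evans and Lai [5], building on Wang and Xu [12], lower the real bound to $4d-6$ in their work on conjugate phase retrieval. The same method gives $3d-3$ once one uses that the true signal matrix is symmetric.

Results of the second kind show that such counts need not be sharp, because the solutions that appear below them may all be nonreal. Vinzant [11] found a phase retrievable frame of eleven vectors in $\mathbb C^4$. In the other direction, Li [7] constructed open sets of frames of $4d-5$ complex vectors that are not phase retrievable. Neither type of example describes a typical frame. For our problem the distinction is substantial, since an open set of real frames with only $2d$ vectors is exact (Appendix A).

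Among results of the third kind, Subag [10] used the second moment method to find real zeros of systems of rotation invariant Gaussian polynomials on the sphere. Misiakiewicz and Wen [8] established the sharp transition for fitting an ellipsoid to random points, a convex problem with $N$ of order $d^2$. Our equations are not a Gaussian field, and the rank constraint is not convex. We know of no earlier lower bound for exactness beyond the $2d-1$ vectors needed for phase retrieval.

In this paper we show that the threshold for real Gaussian frames is $3d-3$, with no error term, and that in the complex case the relaxation costs nothing. Section 2 states the results. Section 3 proves the inequality on which they rest, and Section 4 contains the probabilistic argument.

## 2. Exactness of the Rank One Relaxation

A *Gaussian frame* consists of independent standard Gaussian vectors. "With high probability" means with probability tending to one as $d\to\infty$.

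**Theorem 2.1.** *Let $\mathcal F$ be a Gaussian frame of $3d-4$ vectors in $\mathbb R^d$. With high probability there is a real symmetric matrix $Q$ of rank three and signature $(2,1)$ such that $\mathbf M_{\mathcal F}(Q)=0$.*

The proof occupies Sections 3 and 4. The theorem yields the following answer to the Exactness Problem.

**Theorem 2.2.** *Let $d\ge3$.*

* (A) *A frame in $\mathbb C^d$ is exact if and only if it is phase retrievable.*
* (B) *A Gaussian frame of $N\ge 3d-3$ vectors in $\mathbb R^d$ is almost surely exact.*
* (C) *A Gaussian frame of $N\le 3d-4$ vectors in $\mathbb R^d$ is, with high probability, not exact. In fact $\mathbf M_{\mathcal F}(xy^T)=\mathbf M_{\mathcal F}(zz^T)$ for some linearly independent $x,y,z$.*

**Proof.** (A) An exact frame is clearly phase retrievable. Conversely, let $\mathcal F$ be phase retrievable and $\mathbf M_{\mathcal F}(xy^*)=\mathbf M_{\mathcal F}(zz^*)$. These measurements are real, so $\mathbf M_{\mathcal F}$ annihilates
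$$2i(xy^*-yx^*)=(ix+y)(ix+y)^*-(ix-y)(ix-y)^* .$$
This matrix therefore vanishes, and $xy^*=\pm uu^*$ for some $u$. With the plus sign, phase retrievability gives $uu^*=zz^*$. With the minus sign, $u$ and $z$ are orthogonal to the frame, so both are zero.

(B) We count dimensions as in [1, 2]. The symmetric matrices $Q$ of norm one and rank at most three form a semialgebraic set of dimension $3d-4$. The pairs $(\mathcal F,Q)$ with $\mathbf M_{\mathcal F}(Q)=0$ thus form a set of dimension at most $3d-4+N(d-1)<Nd$. Almost surely, then, equal measurements force $\frac12(xy^T+yx^T)=zz^T$. Unique factorization of this quadratic form gives $xy^T=zz^T$.

(C) Extend the frame to $3d-4$ vectors, and write the matrix of Theorem 2.1 as $Q=zz^T+vv^T-uu^T$. Take $x=u+v$ and $y=u-v$. ∎

A small penalty turns these false solutions into spurious local minima.

**Corollary 2.3.** *Let $\mathcal F$ be a Gaussian frame in $\mathbb R^d$ with $2d-1\le N\le3d-4$. With high probability there is a signal for which $E_\lambda$ has a nonglobal local minimizer for all sufficiently small $\lambda>0$.*

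**Proof.** Write $x(n)=f_n^Tx$, and take $x,y,z$ from Theorem 2.2(C). Since $x(n)=0$ implies $z(n)=0$, and $z$ is not a multiple of $x$, there are indices $j,k$ at which the ratios $z(n)/x(n)$ are defined and distinct. Choose $s$ strictly between them. Then $xy_0^T$, with $y_0=y-2sz+s^2x$, fits the data $b$ of the signal $z_0=z-sx$.

The open set $\Omega=\{(u,v):u(j)x(j)>0,\ u(k)x(k)>0\}$ contains $(x,y_0)$. It contains neither of $\pm(z_0,z_0)$, which by phase retrievability are the only global minimizers. On $\partial\Omega$ we have $E_\lambda\ge\min(b_j^2,b_k^2)>0$, whereas $E_\lambda(x,y_0)=O(\lambda)$. Since $E_\lambda$ is coercive for $\lambda>0$ [2, Lemma 3.1], its minimum over $\overline\Omega$ is attained in $\Omega$ when $\lambda$ is small. ∎

## 3. Gaussian Integrals over the Cone

Write $A[g]=g^TAg$, and let $J=\operatorname{diag}(1,1,-1)$. The cone $\{J[g]=0\}\subset\mathbb R^3$ is parametrized by $g=re_\theta$, where $r\in\mathbb R$ and $e_\theta=(\cos\theta,\sin\theta,1)^T$. We equip it with the measures
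$$d\nu=\frac{|r|\,dr\,d\theta}{4\pi},\qquad d\mu=e^{-r^2/2}\,d\nu .$$
Then $\mu$ is a centered probability measure with covariance $\Sigma=\operatorname{diag}(1,1,2)$.

A matrix $L$ is *Lorentz* if $L^TJL=J$, or equivalently $LJL^T=J$. Such a matrix has determinant $\pm1$ and preserves the measure $d\nu/|g_3|$. By simultaneous diagonalization, for every positive definite $D$ there is a Lorentz $L$ with $LDL^T$ diagonal.

### 3.1. An explicit integral

For $\sigma_1,\sigma_2,\sigma_3>0$ and $m\in\mathbb R^3$ define
$$G(m)=\int\exp\Big(-\sum_j\frac{(g_j-m_j)^2}{2\sigma_j}\Big)d\nu(g),\qquad \overline G(m)=\mathbb E\big[\xi^2G(\xi m)\big],$$
where $\xi$ is standard normal. Put
$$p=\frac{\sigma_3}{\sqrt{(\sigma_1+\sigma_3)(\sigma_2+\sigma_3)}} .$$

**Lemma 3.1.** *Suppose that $\sigma_1\le\sigma_2\le4\sigma_1+3\sigma_3$.*

* (A) *For every $m$, we have $\overline G(m)\le\sqrt{\sigma_1\sigma_2}\,\max\{p,\ 0.72\sqrt p\}$.*
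* (B) *For each $c>0$ there is $\delta>0$ such that $\overline G(m)\le(1-\delta)\sqrt{\sigma_1\sigma_2}\,p$ whenever $p\ge0.6$ and $\|m\|^2\ge c\sigma_3$.*

**Proof.** By continuity assume $m_3\ne0$. We first compute $\overline G$. Let $S=\operatorname{diag}(\sigma)+mm^T$, and choose a Lorentz $L$ with $LSL^T=\operatorname{diag}(\tau_1,\tau_2,\tau)$. Then
$$\mathbb E\,G(\xi m)=\sqrt{\frac{\sigma_1\sigma_2\sigma_3}{\det S}}\int e^{-S^{-1}[g]/2}d\nu
=|L_{33}|\sqrt{\frac{\sigma_1\sigma_2\sigma_3\,\tau}{(\tau_1+\tau)(\tau_2+\tau)}} .\tag{3.1}$$
For the second equality substitute $Lg=re_\theta$. This multiplies $d\nu$ by $|(L^{-1}e_\theta)_3|$, whose average over $\theta$ and $\theta+\pi$ is $|L_{33}|$. What remains is a planar Gaussian integral.

The polynomial $\chi(s)=\det(S+sJ)$ equals $(\tau_1+s)(\tau_2+s)(\tau-s)$. It also equals $(\sigma_1+s)(\sigma_2+s)(\sigma_3-s)(1+\phi(s))$, where
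$$\phi(s)=\frac{m_1^2}{s+\sigma_1}+\frac{m_2^2}{s+\sigma_2}-\frac{m_3^2}{s-\sigma_3}.$$
Hence $\tau>\sigma_3$ and $\phi(\tau)=-1$. The $(3,3)$ entry of the adjugate of $S+\tau J$ gives
$$-\chi'(\tau)L_{33}^2=(\sigma_1+\tau)(\sigma_2+\tau)\frac{m_3^2}{\tau-\sigma_3}.$$
Thus (3.1) equals $h(\tau)$, where
$$h(s)=\frac{|m_3|\sqrt{\sigma_1\sigma_2\sigma_3\,s}}{\sqrt{(s+\sigma_1)(s+\sigma_2)}\,(s-\sigma_3)^{3/2}\phi'(s)} .$$
Replacing $m$ by $am$, we find that $a\,\mathbb E\,G(a\xi m)=h(\tau_a)$ with $\phi(\tau_a)=-a^{-2}$. The derivative of the left side at $a=1$ is $\overline G(m)$. Therefore $\overline G(m)=2h'(\tau)/\phi'(\tau)$.

For $j=1,2$ introduce
$$t_0=\frac{\tau-\sigma_3}{\tau},\quad t_j=\frac{\tau-\sigma_3}{\tau+\sigma_j},\quad v_j=\sqrt{t_j(1-t_j)},\quad \rho_j=\frac{m_j^2}{\tau+\sigma_j}.$$
Then $0<t_2\le t_1<t_0<1$, and
$$\frac{v_1v_2}{t_0}=\frac{\sigma_3\tau}{p(\tau+\sigma_1)(\tau+\sigma_2)}=v_1v_2+p(1-t_1)(1-t_2).\tag{3.2}$$
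Let $R=1+\rho_1+\rho_2=m_3^2/(\tau-\sigma_3)$ and $R_k=R-\rho_1t_1^k-\rho_2t_2^k$. We have $(\tau-\sigma_3)\phi'(\tau)=R_1$ and $(\tau-\sigma_3)^2\phi''(\tau)=-2R_2$. Logarithmic differentiation of $h$ now gives
$$\Psi:=\frac{\overline G(m)}{\sqrt{\sigma_1\sigma_2p}}=\sqrt{\frac{v_1v_2}{t_0}}\ \frac{\sqrt R}{R_1^2}\Big(t_0-t_1-t_2-3+\frac{4R_2}{R_1}\Big).$$

Put $X=1/R_1\in(0,1]$ and $\Delta=1+t_0-t_1-t_2$. From $t_2\le t_1$ we get $R-1\le(R_1-1)/(1-t_1)$ and $R_2-1\le(1+t_1)(R_1-1)$. Consequently
$$\Psi\le\sqrt{\frac{v_1v_2}{t_0}}\ X^{3/2}\sqrt{\frac{1-t_1X}{1-t_1}}\ \big(\Delta+4t_1(1-X)\big).\tag{3.3}$$
Let $k=1+t_0+3t_1$ and $u=t_1X$, so that the last factor is $k-t_2-4u$. Since $u(1-u)\le\frac14$ and $u(k-t_2-4u)\le(k-t_2)^2/16$, we also have
$$\Psi\le\frac{(t_2(1-t_2))^{1/4}(k-t_2)^2}{32\,t_0^{1/2}t_1^{5/4}(1-t_1)^{1/4}}.\tag{3.4}$$
Part (A) asserts that $\Psi\le\max\{\sqrt p,0.72\}$. There are three cases.

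*Case 1: $t_1\le0.3$.* Replace $\Delta$ in (3.3) by $\max\{\Delta,1\}$. The logarithmic derivative of the resulting bound with respect to $X$ is at least $\frac32-\frac{3}{14}-\frac65>0.08$. So
$$\Psi\le e^{-0.08(1-X)}\sqrt{v_1v_2/t_0}\,\max\{\Delta,1\}.$$
Let $t=(t_1+t_2)/2$, so that $v_1v_2\le t(1-t)$. If $\Delta\le1$, then (3.2) gives, with $p'=\max\{p,\frac12\}$,
$$e^{0.16(1-X)}\Psi^2\le t(1-t)+p'(1-t)^2\le p'-(2p'-1)t\le p'.\tag{3.5}$$
If $\Delta>1$, then $2t<t_0<1$. The function $(1-2t+t_0)/\sqrt{t_0}$ is convex in $\log t_0$, so its endpoint values give
$$\Psi\le\max\big\{\sqrt{(1-t)/2},\ 2t^{1/2}(1-t)^{3/2}\big\}\le1/\sqrt2 .$$

*Case 2: $0.3\le t_1\le0.8$.* We have $t_2^{1/3}(1-t_2)\le3\cdot4^{-4/3}$ and $t_2^{1/6}(k-t_2)^2\le144\,(k/13)^{13/6}$. Inserting these in (3.4) gives
$$\Psi\le0.0144\,(1+t_0+3t_1)^{13/6}\,t_0^{-1/2}t_1^{-5/4}(1-t_1)^{-1/4}.$$
The logarithm of the right side is convex in $(\log t_0,\log t_1)$. It suffices to check the four vertices $(t_0,t_1)=(0.3,0.3)$, $(1,0.3)$, $(0.8,0.8)$, $(1,0.8)$. The values there are below $0.715$, $0.713$, $0.714$, $0.706$, respectively.

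*Case 3: $t_1\ge0.8$.* The hypothesis on $\sigma$ says that
$$\frac{t_1(1-t_2)}{t_2(1-t_1)}=\frac{\sigma_2+\sigma_3}{\sigma_1+\sigma_3}\le4 .$$
Also $t_2^{1/2}(k-t_2)^2\le16(k/5)^{5/2}$. Hence (3.4) gives
$$\Psi\le 2^{-1/2}\,(k/5)^{5/2}\,t_0^{-1/2}t_1^{-3/2}.$$
The same convexity applies. At the vertices $(0.8,0.8)$, $(1,0.8)$, $(1,1)$ the values are below $0.715$, $0.719$, $0.708$. This proves (A).

If (B) were false, there would be a sequence of admissible parameters with $\Psi^2/p\to1$. Since $p\ge0.6>0.72^2$, it would eventually fall under (3.5), forcing $t\to0$ and $X\to1$. The bound $p\ge0.6$ also gives $\sigma_1,\sigma_2\le2\sigma_3$. Hence $\tau/\sigma_3\to1$ and $\rho_1,\rho_2\to0$. It follows that $\|m\|^2/\sigma_3\to0$, a contradiction. ∎

### 3.2. A determinant bound

A *weight* is a function on the cone of the form $w(re_\theta)=|q(e^{i\theta})|$, where $q$ is a polynomial of degree at most two and $\int\log w\,d\mu=0$.

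We use Kane's theorem [6] that the set where a real polynomial of degree $k$ is positive has Gaussian surface area at most $k/\sqrt{2\pi}$. For any translate $\mathcal C$ of a quadratic cone in $\mathbb R^3$, it reads
$$\int_{\mathcal C}e^{-\|x\|^2/2}\,dS(x)\le4\pi .\tag{3.6}$$

**Theorem 3.2.** *To each positive definite $3\times3$ matrix $D$ one can assign a weight $w_D$ and a positive definite $A_D$ with $\operatorname{tr}(A_DD)=2$, so that the following holds. For every $\varepsilon>0$ there is $\delta>0$ such that*
$$I(D,B):=\iint w_D(g)\,e^{-A_D[g-Bg']/2}\,d\nu(g)\,d\mu(g')\le(1-\delta)\Big(\frac{\det D}2\Big)^{1/3}$$
*whenever $D\preceq3I$ and $B$ is a $3\times3$ matrix with $\|B\|\ge\varepsilon$.*

**Proof.** Choose a Lorentz $L$ with $LDL^T=\operatorname{diag}(\alpha_1,\alpha_2,\alpha_3)$ and $\alpha_1\le\alpha_2$. Put $T=(\alpha_1\alpha_2\alpha_3/2)^{1/3}=(\det D/2)^{1/3}$. Below we choose $\beta_1,\beta_2>0$ and $\sigma_j>0$ with $\sum_j\alpha_j/\sigma_j=2$. We then set
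$$A_D=L^T\operatorname{diag}(\sigma)^{-1}L,\qquad \omega(g)=\sqrt{\beta_1g_1^2+\beta_2g_2^2},\qquad w_D(g)=\frac{\omega(Lg)}{\gamma\,|g_3|},$$
where $\gamma$ is the geometric mean of $\omega(Le_\theta)$ over $\theta$.

We can write $\omega(Le_\theta)=|c_1e^{i\theta}+c_0+c_{-1}e^{-i\theta}|$, so $w_D$ is a weight. Jensen's formula gives $\gamma\ge\max\{|c_1|,|c_{-1}|\}$. This maximum is half the sum of the singular values of $\operatorname{diag}(\sqrt{\beta_1},\sqrt{\beta_2})L_0$, where $L_0$ is the upper left $2\times2$ block of $L$. The singular values of $L_0$ are $1$ and $|L_{33}|\ge1$. Thus
$$\gamma\ge\tfrac12\big(\sqrt{\beta_1}+\sqrt{\beta_2}\big),\qquad\text{and}\qquad\gamma\ge\tfrac12(1+|L_{33}|)\ \text{ if }\beta_1=\beta_2=1.\tag{3.7}$$

By the invariance of $d\nu/|g_3|$, the inner integral in $I(D,B)$ is
$$\frac1\gamma\int\frac{\omega(g)}{|g_3|}\exp\Big(-\sum_j\frac{(g_j-m_j)^2}{2\sigma_j}\Big)d\nu(g),\qquad m=LBg'.\tag{3.8}$$
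Under $\mu$, the variable $|r|$ is distributed as the length of a standard Gaussian vector in the plane. This is the length of a standard Gaussian vector in $\mathbb R^3$ times an independent factor $\zeta\in(0,1]$. Since $G$ is even, for $\beta_1=\beta_2=1$ we obtain
$$I(D,B)=\gamma^{-1}\,\mathbb E_{\zeta,\theta}\,\overline G(\zeta LBe_\theta).\tag{3.9}$$
Let $\alpha_*=4\alpha_1+3\alpha_3$. We distinguish three cases.

*Case 1: $\alpha_2\le\alpha_*$.* Take $\beta_1=\beta_2=1$ and $\sigma=\frac32\alpha$. By Cauchy–Schwarz, $\sqrt{\sigma_1\sigma_2}/\sigma_3\le(1-p)/p$. Lemma 3.1(A) therefore gives
$$\Big(\frac{\gamma I(D,B)}T\Big)^3\le\frac{27}4\max\big\{p^2(1-p),\ 0.72^3\sqrt p\,(1-p)\big\}\le1 .$$
The second term contributes less than $0.97$, and the first contributes $1$ only at $p=2/3$.

To obtain $\delta$, suppose that $I(D,B)/T\to1$ along a sequence. Then $p\to2/3$ and $\gamma\to1$. By (3.7), $L$ and $L^{-1}$ stay bounded, and hence so does $\sigma$. Since $\mathbb E\|Be_\theta\|^2\ge\|B\|^2/2$ and $\|e_\theta\|^2=2$, we have $\|Be_\theta\|\ge\varepsilon/2$ with probability at least $1/7$. Lemma 3.1(B) then improves the bound on (3.9) by a fixed factor, a contradiction.

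*Case 2: $\alpha_2=k\alpha_*$ with $1\le k\le2$.* Take $\beta_1=\beta_2=1$ and $\sigma=\frac{2+k}2(\alpha_1,\alpha_*,\alpha_3)$. With $y=\alpha_1/(\alpha_1+\alpha_3)$ we have $p=(1-y)/2<0.72^2$. Lemma 3.1(A) gives
$$\Big(\frac{I(D,B)}T\Big)^6\le0.72^6\,\frac{(2+k)^6}{128k^2}\,y(1-y)(3+y)\le0.72^6\cdot8\cdot0.88<0.99 .$$

*Case 3: $\alpha_2\ge2\alpha_*$.* Take $\beta_j=\sigma_j+\sigma_3$. In the coordinates $g_j/\sqrt{\sigma_j}$, the area element of the cone is $4\pi(\sigma_1\sigma_2\sigma_3)^{-1/2}\omega(g)\,d\nu/|g_3|$. Writing $a_j=1/\sigma_j$, we deduce from (3.6)–(3.8) that
$$I(D,B)\le\frac2{\sqrt{a_2(a_1+a_3)}+\sqrt{a_1(a_2+a_3)}} .$$
This bound and $T$ scale in the same way, so we may normalize $\alpha=(y,1-y,x)$. The hypothesis becomes $9y+6x\le1$. Put
$$h=\frac{1-x}x,\quad k^2=\frac{h(1-y)}y,\quad l^2=\frac{hy}{1-y},\quad a=\frac1h\,(1+k^2,\ 1+l^2,\ h^2-1),$$
with $k,l>0$. Then $\sum_j a_j\alpha_j=2$, $a_1+a_3=k^2a_2$ and $a_2+a_3=l^2a_1$. The denominator above is $ka_2+la_1=(x(1-x)y(1-y))^{-1/2}$. Hence
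$$\Big(\frac{I(D,B)}T\Big)^6\le256\,xy(1-y)(1-x)^3\le\frac{256\,x(1-6x)}{9(1+3x)}<0.96 .$$
The last inequality holds because $1536x^2-230.08x+8.64$ has negative discriminant. ∎

## 4. Random Frames

We now prove Theorem 2.1. Throughout,
$$N=3d-4,\qquad K=N-d,\qquad \eta=N^{-\log N}.$$
Note that $K/2=N/3-2/3$.

The conclusion of the theorem depends only on the subspace $V=\{(f_n^Tx)_{n\le N}:x\in\mathbb R^d\}$, which is uniformly distributed among the $d$-dimensional subspaces of $\mathbb R^N$. Call $V$ *solvable* if the conclusion holds. Section 4.1 shows that planting an approximate solution of accuracy $\eta$ barely changes the law of $V$. Section 4.2 corrects the planted solution to an exact one.

### 4.1. The second moment

Let $Z$ be an $N\times3$ matrix whose rows $g_n$ are independent with law $\mu$. Put $\widehat\Sigma=Z^TZ/N$ and $U=Z(Z^TZ)^{-1/2}$. With $\Pi$ the orthogonal projection onto $V^\perp$, define
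$$\kappa(V,Z)=\exp\Big(-\frac{d-7}{2\eta^2}\|\Pi U\|_F^2\Big),\qquad\kappa_0=\mathbb E_V\,\kappa(V,Z).$$
By rotation invariance, $\kappa_0$ does not depend on $Z$.

Let $\mathcal N$ be the set of pairs $(D,B)$ of $3\times3$ matrices with entries in $\eta^3\mathbb Z$ such that $0\prec D\preceq3I$ and $\|B\|\le2$. It has $e^{O(\log^2N)}$ elements. Let $\mathcal E$ be the event that
$$\|\widehat\Sigma-\Sigma\|\le N^{-1/4}\quad\text{and}\quad\sum_n\log w_D(g_n)\ge-N^{3/4}\ \text{ for all }(D,B)\in\mathcal N .$$
Every weight has the form $|1-a_1e^{i\theta}||1-a_2e^{i\theta}|$ with $|a_j|\le1$. Thus $\int e^{|\log w|/4}d\mu$ is bounded by an absolute constant. Bernstein's inequality bounds the failure probability for each $D$ by $e^{-c\sqrt N}$, and so $\mathbb P(\mathcal E)\to1$.

**Lemma 4.1.** *The random variable $W(V)=\kappa_0^{-1}\mathbb E_Z[\mathbf 1_{\mathcal E}\,\kappa(V,Z)]$ tends to $1$ in $L^2$.*

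**Proof.** Since $\mathbb EW=\mathbb P(\mathcal E)\to1$, it suffices to show that $\limsup\mathbb EW^2\le1$.

For $k\le d$, a $K\times k$ corner $M$ of a Haar orthogonal $N\times N$ matrix has density $c_k\det(I-M^TM)^{(d-k-1)/2}$ on $\{\|M\|<1\}$, where
$$c_k=\pi^{-Kk/2}\prod_{i=0}^{k-1}\frac{\Gamma((N-i)/2)}{\Gamma((d-i)/2)};$$
see [4, Chapter 7]. It follows that
$$\kappa_0=(1-o(1))\,c_3\Big(\frac{2\pi\eta^2}{d-7}\Big)^{3K/2},\qquad\frac{c_6}{c_3^2}\to3^{-9/2}.\tag{4.1}$$

Let $Z'$ be an independent copy of $Z$, and mark the associated objects with primes. Put $C=U^TU'$, and let $\Lambda$ be the Gram matrix of the six columns of $[U,U']$. Using $\det(I-M^TM)\le e^{-\|M\|_F^2}$, we get
$$\mathbb E_V[\kappa(V,Z)\kappa(V,Z')]\le c_6\int\exp\Big(-\frac{d-7}{2\eta^2}\operatorname{tr}M(\Lambda+\eta^2I)M^T\Big)dM .$$
The eigenvalues of $\Lambda$ are $1\pm s_j$, where the $s_j$ are the singular values of $C$. Hence $\det(\Lambda+\eta^2I)\ge\det(I-CC^T+2\eta^2I)$. Evaluating the integral and using (4.1) gives
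$$\mathbb EW^2\le(3^{-9/2}+o(1))\,\mathbb E\Theta,\qquad\Theta=\mathbf 1_{\mathcal E\cap\mathcal E'}\det(I-CC^T+2\eta^2I)^{-K/2}.\tag{4.2}$$
We split $\mathbb E\Theta$ at $\|C\|_F=\varepsilon$, for a small absolute constant $\varepsilon$.

*Case 1: $\|C\|_F\le\varepsilon$.* The matrix $Y=N^{-1/2}\Sigma^{-1/2}Z^TZ'\Sigma^{-1/2}$ is a normalized sum of independent, identically distributed vectors in $\mathbb R^9$. They are centered and subexponential, with identity covariance. So $Y$ converges in law to a standard Gaussian vector.

The Chernoff bound, applied to a fixed fine net of directions, gives constants $\varepsilon_0,C_0>0$ with
$$\mathbb P(\|Y\|_F\ge t)\le C_0e^{-0.4t^2}\qquad(0\le t\le\varepsilon_0\sqrt N).$$
Take $\varepsilon=\min\{\varepsilon_0/2,0.1\}$. On $\mathcal E\cap\mathcal E'$ we have $N\|C\|_F^2=(1+o(1))\|Y\|_F^2$. Thus $\|Y\|_F\le\varepsilon_0\sqrt N$ in the present case, and for large $N$
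$$\Theta\le\exp\Big(\frac{N\|C\|_F^2}{3(1-\|C\|_F^2)}\Big)\le e^{0.35\|Y\|_F^2}.$$
These bounds give uniform integrability. The contribution of this case is therefore asymptotically at most the Gaussian expectation of $e^{\|Y\|_F^2/3}$, which is $3^{9/2}$.

*Case 2: $\|C\|_F>\varepsilon$.* The least squares regression of $g_n$ on $g_n'$ has coefficient matrix and residual second moment
$$\widehat B=\widehat\Sigma^{1/2}C(\widehat\Sigma')^{-1/2},\qquad\widehat D=\widehat\Sigma^{1/2}(I-CC^T)\widehat\Sigma^{1/2}.$$
On $\mathcal E\cap\mathcal E'$, round the entries of $\widehat D+\eta^2I$ and $\widehat B$. This gives $(D,B)\in\mathcal N$ with $\|B\|\ge\varepsilon/4$ and
$$\frac1N\sum_n(g_n-Bg_n')(g_n-Bg_n')^T\preceq D\preceq\widehat D+2\eta^2\widehat\Sigma .\tag{4.3}$$
The right inequality implies $\Theta\le e^{o(N)}(\det D/2)^{-K/2}$.

The left inequality implies $\sum_nA_D[g_n-Bg_n']\le2N$. On $\mathcal E$ we also have $\sum_ng_{n,3}^2\ge2N-N^{3/4}$. Therefore
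$$\prod_nw_D(g_n)\,e^{g_{n,3}^2/2}\,e^{-A_D[g_n-Bg_n']/2}\ge e^{-2N^{3/4}} .$$
For a fixed pair $(D,B)$, the product has expectation $I(D,B)^N$. By Markov's inequality and Theorem 3.2, this pair arises with probability at most $e^{o(N)}(1-\delta)^N(\det D/2)^{N/3}$. Its contribution to $\mathbb E\Theta$ is thus at most
$$e^{o(N)}(1-\delta)^N(\det D/2)^{2/3},$$
uniformly in the pair. The sum over $\mathcal N$ tends to zero.

Together the two cases give $\limsup\mathbb E\Theta\le3^{9/2}$, and (4.2) finishes the proof. ∎

### 4.2. From approximate to exact solutions

Let $\mathbb Q$ be the law of $(V,Z)$ with density $\kappa/\kappa_0$ relative to the product law. Under $\mathbb Q$ the rows of $Z$ are still independent with law $\mu$.

**Lemma 4.2.** *$\mathbb Q(V\text{ is solvable})\to1$.*

**Proof.** By (4.1), the tilted density of the corner $M$ is at most $1+o(1)$ times the density of a Gaussian matrix with entry variance $\eta^2/(d-7)$. Hence $\|\Pi U\|_F\le N\eta$ with high probability.

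Let $\mathcal Z$ be the column space of $Z$, and put $V_0=\mathcal Z\oplus(V\cap\mathcal Z^\perp)$. Given $Z$, the law of $V$ is invariant under the orthogonal maps that fix $\mathcal Z$ pointwise. So $V_0$ is uniform among the $d$-dimensional subspaces containing $\mathcal Z$. After enlarging the probability space, we may take $V_0$ to be the column space of a matrix $\Phi_0$ with rows $(g_n,y_n)$. Here the $y_n$ are independent standard Gaussian vectors in $\mathbb R^{d-3}$, independent of $Z$.

Put $\Phi_1=(I-\Pi)\Phi_0$. The norm of $\Pi$ on $V_0$ is $\|\Pi U\|$. With high probability, then, $\Phi_1$ has column space $V$, and
$$\|\Phi_0\|\le N,\qquad\|\Phi_1-\Phi_0\|\le N^2\eta .\tag{4.4}$$

Consider the quadratic forms
$$q_{S,H}(g,y)=(J+S)[g+Hy],$$
where $H$ is a $3\times(d-3)$ matrix and $S$ is symmetric with $\operatorname{tr}(SJ)=0$. There are $3(d-3)+5=N$ parameters. For $i=0,1$, let $P_i:\mathbb R^N\to\mathbb R^N$ send $(S,H)$ to the values of $q_{S,H}$ on the rows of $\Phi_i$. Then $P_0(0)=0$, and the rows of the Jacobian $P_0'(0)$ are independent copies of the functional
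$$\ell(S,H)=S[g]+2g^TJHy .$$

We claim that there are absolute constants $c,C_1>0$ such that
$$\mathbb P(|\ell(S,H)|\le t)\le C_1t^c\qquad\text{whenever }\|S\|_F^2+\|H\|_F^2=1.\tag{4.5}$$
It suffices to consider small $t$. For a trigonometric polynomial $\psi$ of degree at most two and $L^2$ norm one, factorization shows that $\mathbb P(|r^2\psi(\theta)|\le t)=O(t^{c'})$ with an absolute $c'>0$.

If $\|H\|_F\ge t^{1/2}$, it follows that $\|H^TJg\|\ge t^{3/4}$ outside an event of probability $O(t^{c'/2})$. Given $g$, the variable $\ell$ is Gaussian with standard deviation $2\|H^TJg\|$, so (4.5) holds. If $\|H\|_F<t^{1/2}$, then $|2g^TJHy|\le t^{1/4}$ outside an event of probability $O(t^{1/2})$. Only multiples of $J$ vanish on the cone, so the norm of $S[e_\theta]$ is bounded below. Thus $\mathbb P(|S[g]|\le2t^{1/4})=O(t^{c'/4})$, and (4.5) holds again.

We next use the familiar bound for an inverse in terms of distances between rows (compare [9]). Apply (4.5) with $t=N^{-2/c}$ to a unit vector orthogonal to all rows but one. With probability $1-O(1/N)$, every row of $P_0'(0)$ is at distance at least $t$ from the span of the others. Hence $\|P_0'(0)^{-1}\|\le\sqrt N/t$.

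Now $\eta$ is smaller than every fixed power of $1/N$. By (4.4) there is a constant $a$ such that, with high probability,
$$\|P_1(0)\|\le N^a\eta,\qquad\|P_1'(0)^{-1}\|\le N^a,\qquad\sup_{\|u\|\le1}\|P_1''(u)\|\le N^a .$$
For large $N$, the map $u\mapsto u-P_1'(0)^{-1}P_1(u)$ is then a contraction of the closed ball of radius $2N^{2a}\eta$ into itself. Its fixed point $(S,H)$ is a zero of $P_1$ with $\|S\|<1$. The form $q_{S,H}$ has rank three and signature $(2,1)$, and it vanishes on every row of $\Phi_1$. So $V$ is solvable. ∎

**Proof of Theorem 2.1.** Let $\mathcal X$ be the event that $V$ is not solvable. By Lemmas 4.1 and 4.2,
$$\mathbb P(\mathcal X)\le\mathbb E[W\mathbf 1_{\mathcal X}]+\mathbb E|W-1|\le\mathbb Q(\mathcal X)+\mathbb E|W-1|\to0 .\qquad∎$$

## References

[1] R. Balan, P. Casazza, and D. Edidin, *On signal reconstruction without phase*, Appl. Comput. Harmon. Anal., 20 (2006), pp. 345–356.

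[2] J.-F. Cai, H. Liu, and Y. Wang, *Fast rank one alternating minimization algorithm for phase retrieval*, arXiv:1708.08751.

[3] A. Conca, D. Edidin, M. Hering, and C. Vinzant, *An algebraic characterization of injectivity in phase retrieval*, Appl. Comput. Harmon. Anal., 38 (2015), pp. 346–356.

[4] M. L. Eaton, *Group Invariance Applications in Statistics*, Institute of Mathematical Statistics, 1989.

[5] L. Evans and C.-K. Lai, *Conjugate phase retrieval on $\mathbb C^M$ by real vectors*, arXiv:1709.08836.

[6] D. M. Kane, *The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions*, Comput. Complexity, 20 (2011), pp. 389–412.

[7] Z. Li, *Resolution of Vinzant's conjecture on phase retrieval injectivity*, arXiv:2606.17922.

[8] T. Misiakiewicz and G. G. Wen, *The sharp SAT/UNSAT phase transition in random ellipsoid fitting*, arXiv:2608.10184.

[9] M. Rudelson and R. Vershynin, *The Littlewood–Offord problem and invertibility of random matrices*, Adv. Math., 218 (2008), pp. 600–633.

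[10] E. Subag, *Concentration for the zero set of large random polynomial systems*, preprint, 2023.

[11] C. Vinzant, *A small frame and a certificate of its injectivity*, in Proceedings of SampTA, 2015.

[12] Y. Wang and Z. Xu, *Generalized phase retrieval: measurement number, matrix recovery and beyond*, arXiv:1605.08034.

## Appendix A. Exceptional frames

We show that a nonempty open set of frames of $2d$ vectors in $\mathbb R^d$ is exact. In particular, for $d\ge4$ the probability in Theorem 2.1 is strictly less than one.

Identify $\mathbb R^d$ with the forms $u$ of degree $d-1$ in $(\cos\theta,\sin\theta)$. Let $\theta_j=\pi j/(2d)$ for $0\le j<2d$. Let $\mathcal F_\epsilon$ consist of the functionals $u(\theta_j)$ for even $j$ and $(u-\epsilon u'')(\theta_j)$ for odd $j$.

Let $\mathcal K$ be the compact set of symmetric matrices of norm one with at most one positive eigenvalue. It contains every normalized nonzero matrix $\frac12(xy^T+yx^T)-zz^T$. It is therefore enough to show that the kernel of $\mathbf M_{\mathcal F_\epsilon}$ misses $\mathcal K$ for small $\epsilon>0$, since this condition is open.

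For $Q=\sum_i\pm u_iu_i^T$ put
$$\rho_0=\sum\pm u_i^2,\qquad\rho_1=-\sum\pm u_iu_i'',\qquad\rho_2=\sum\pm(u_i'')^2 .$$
These are trigonometric polynomials in $2\theta$ of degree less than $d$, depending linearly on $Q$. Their means can be computed on the even nodes or on the odd nodes. If $\mathbf M_{\mathcal F_\epsilon}(Q)=0$, then $\rho_0$ vanishes at the even nodes and $\rho_0+2\epsilon\rho_1+\epsilon^2\rho_2$ vanishes at the odd ones. Hence $\int(2\rho_1+\epsilon\rho_2)\,d\theta=0$.

Suppose such $Q\in\mathcal K$ exist for a sequence $\epsilon\to0$. A limit point $Q=uu^T-\sum_iv_iv_i^T\in\mathcal K$ then satisfies
$$u^2=\sum v_i^2,\qquad\int\Big(\sum v_i'^2-u'^2\Big)d\theta=0 .$$
Here $u\ne0$, since $Q\neq0$. Differentiating the first relation gives the identity behind the classical diamagnetic inequality,
$$u^2\Big(\sum v_i'^2-u'^2\Big)=\sum(uv_i'-u'v_i)^2 .$$
The integrand above is thus nonnegative, so it vanishes. Each $v_i$ is then a constant multiple of $u$, which gives $Q=0$, a contradiction. ∎
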